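# The price of unequal mixing proportions for the *K*-means algorithm: Exact exponents for spherical normal mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

The *K*-means algorithm can misclassify far more often than the Bayes rule when the mixing proportions of a normal mixture are unequal. This paper determines how large the ratio of the two expected misclassification rates (EMCRs) can be if the largest proportion is at most $\rho$ times the smallest. The clusters have a common spherical covariance matrix, $K$ is their true number, and *K*-means is taken at a global minimum of its population criterion. No separation of the means is assumed.

As $\rho\to\infty$, the worst ratio is $\exp\{(\kappa+o(1))\rho\}$. The exponent $\kappa$ equals $1/(4\pi)$ for two clusters. It equals $1/(2\pi)$ for three or more clusters if either the dimension or $\ln K$ is $o(\rho)$, which includes univariate data. It equals $1/\pi$ if the dimension and $K$ are unrestricted.

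*MSC:* 62H30; 60E15

*Keywords:* Bayes rule; Clustering; *K*-means algorithm; Log-concavity; Misclassification rate; Mixing proportions

## 1. Introduction

The *K*-means algorithm (MacQueen, 1967) tends to produce clusters of similar sizes (Xiong et al., 2009). Qiu and Tamhane (2007) measured the cost of this tendency for two univariate normal clusters. They compared its EMCR with that of the Bayes rule, which the mixture model method attains in large samples. With a common variance the two rates agree at equal proportions. As one proportion vanishes, the Bayes rate tends to 0 and the *K*-means rate tends to $\frac12$.

That comparison holds the means fixed. A user may have some idea of how unequal the clusters are while knowing nothing about their positions. We therefore ask: *given only a bound $\rho$ on the ratio of the proportions, by what factor can K-means be worse than the Bayes rule?* We find the exponential growth rate of this factor for mixtures with a common spherical covariance matrix.

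The closest earlier bounds are expressed through the smallest standardized distance $\Delta$ between the means. Lu and Zhou (2016) obtain the rate $\exp\{-(1+o(1))\Delta^2/8\}$ for a well-initialized Lloyd iteration when $\Delta^2\eta_{\min}/K\to\infty$, where $\eta_{\min}$ is the smallest proportion. Even et al. (2024) bound the large-sample error of exact *K*-means by $e^{-c\Delta^2}$ when $\Delta^2\ge C\ln K$, with unspecified constants depending on $\rho$. Liu and Tan (2017) and Levrard (2018) give other guarantees under separation. Giraud and Verzelen (2018) and Chen and Yang (2026) treat semidefinite relaxations, the latter with exponents that reflect individual cluster sizes. These papers cover finite samples, which we do not. They do not determine the worst ratio to the Bayes rate, for which arbitrary overlap must be allowed.

The three exponents have a simple explanation. In suitable units, *K*-means gains $\rho/\pi$ by giving a second center to a large cluster. It will do so if small clusters can release a center at a lower cost $\Lambda$. There are three ways to release one:

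1. A small cluster is abandoned. This requires an overlap of about $e^{-\Lambda/4}$.
2. Two small clusters are merged. This requires an overlap of about $e^{-\Lambda/2}$.
3. In high dimensions, every small cluster is spread over many centers and every center serves many clusters. An overlap of about $e^{-\Lambda}$ suffices.

Most of the work lies in proving that nothing is cheaper.

Section 2 states the result, and Section 3 constructs the unfavorable mixtures. Section 4 develops bounds that do not involve $K$ or the dimension. Sections 5 and 6 prove the matching upper bounds, and Section 7 concludes.

## 2. Problem formulation and notation

An observation $X\in\mathbb R^m$ comes from cluster $j$ with probability $\eta_j>0$ $(1\le j\le K,\ K\ge2)$ and then has distribution $P_j=\mathrm N(\mu_j,\sigma^2I)$, with density $f_j$ and expectation $E_j$. The means are distinct, and we rescale so that $\sigma=1$. Put $w_j=\eta_j/\eta_{\min}$. The *imbalance* is $\max_jw_j$.

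The *K*-means centers $c_1,\dots,c_K$ minimize $E\min_k\|X-c_k\|^2$. When the minimizer is unique, it is the limit of the optimal sample centers (Pollard, 1981). Our bounds hold for every minimizer. The centers are distinct, and we denote their Voronoi cells by $W_k$. With $\tau$ ranging over permutations, let

$$\mathrm{EMCR}_{KM}=\min_\tau\sum_j\eta_jP_j(W_{\tau(j)}^c).$$

Let $\mathrm{EMCR}_B$ be the rate of the Bayes rule. Define $R(\rho;K,m)$ as the supremum of $\mathrm{EMCR}_{KM}/\mathrm{EMCR}_B$ over all mixtures of imbalance at most $\rho$ and all minimizers.

**Proposition 1.** *Let $\rho\to\infty$, with $K$ and $m$ allowed to depend on $\rho$. Then*

(a) $\rho^{-1}\ln R(\rho;2,m)\to1/(4\pi)$;

(b) $\rho^{-1}\ln R(\rho;K,m)\to1/(2\pi)$ *if $K\ge3$ and $\min(m,\ln K)=o(\rho)$*;

(c) $\rho^{-1}\ln\sup_{K,m}R(\rho;K,m)\to1/\pi$.

This follows from Propositions 2–4 below.

It is convenient to use unweighted errors. Let $V_j$ be the Voronoi cell of $\mu_j$ among the means, and put

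$$\varepsilon_j=P_j(V_j^c),\qquad\varepsilon=\sum_j\varepsilon_j,\qquad S=\min_\tau\sum_jP_j(W_{\tau(j)}^c).$$

The partition $(V_j)$ minimizes the unweighted error. Hence

$$\mathrm{EMCR}_{KM}/\mathrm{EMCR}_B\le\rho S/\varepsilon,\qquad\mathrm{EMCR}_B\le\rho\varepsilon/K.\tag{2.1}$$

Since $\varepsilon_j\ge\Phi(-\|\mu_i-\mu_j\|/2)$ for $i\ne j$, we also have, for every $\Delta>0$,

$$\#\{j:\text{another mean lies within }\Delta\text{ of }\mu_j\}\le\varepsilon/\Phi(-\Delta/2).\tag{2.2}$$

Let $g_k$ be the density of $\mathrm N(c_k,I)$. Under $P_j$, write $Z=X-\mu_j$, $v_k=c_k-\mu_j$ and

$$L_k=\ln(g_k/f_j)=\langle v_k,Z\rangle-\|v_k\|^2/2,\qquad H=\max_kL_k,$$

suppressing the index $j$. The *K*-means centers maximize

$$\Psi=\sum_jw_jE_jH.$$

Note that $H\ge0$ under $P_j$ whenever $\mu_j$ is a center. Also $P_j(L_k>t)\le e^{-t}$, so $E_j(L_k)_+\le1$.

Finally, let $k(j)$ index a center nearest to $\mu_j$, and put

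$$d_j=\|c_{k(j)}-\mu_j\|,\quad s_j=P_j(W_{k(j)}^c),\quad b_j=(1-s_j)d_j^2+E_j[(-H)_+;W_{k(j)}^c].$$

For $k\ne k(j)$, the half-space $\{L_k\ge L_{k(j)}\}$ has $P_j$-probability at most $\frac12$. It follows that

$$\sum_js_j\le2S.\tag{2.3}$$

**Lemma 1.** *If $Z\sim\mathrm N(0,I)$ and the event $A$ has probability $p>0$, then*

$$E[\langle v,Z\rangle;A]\le\|v\|\min\left\{p\sqrt{2\ln(1/p)},\ \sqrt{2p(1-p)/\pi}\right\}.$$

*Consequently $E_j[L_k;A]\le\{1-P_j(A)\}/\pi$.*

**Proof.** The first bound follows by optimizing $t$ in Jensen's inequality $\exp(tE[Z_1\mid A])\le e^{t^2/2}/p$. For the second, the extremal event is a half-space, which gives $\|v\|\phi(z)$ with $p=\Phi(-z)$. Comparing a square with its circumscribed disk gives the classical inequality $(2\Phi(z)-1)^2\le1-e^{-z^2}$, that is, $\phi^2(z)\le2p(1-p)/\pi$. For the last assertion, subtract $p\|v\|^2/2$ and maximize over $\|v\|$. □

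## 3. Mixtures on which *K*-means fails

Put $\Omega=\sum_{i\ne j}\exp(-\|\mu_i-\mu_j\|^2/8)$. The union bound gives $\varepsilon\le\Omega$. We first show that if $\Omega$ is small, then a large value of $\Psi$ forces many errors.

**Lemma 2.** *For a permutation $\tau$ and a set $J$ of clusters, let $S_J=\sum_{j\in J}P_j(W_{\tau(j)}^c)$. Then $\sum_{j\in J}E_jH\le2\sqrt{KS_J}+\Omega$.*

**Proof.** By Lemma 1, the events $W_{\tau(j)}$ contribute at most $S_J/\pi\le\sqrt{KS_J}$. On their complements write $H=\ln(G/F)+\ln(F/f_j)$, where $G=\max_kg_k$ and $F=\sum_if_i$.

The function $f=\sum_{j\in J}f_j1_{W_{\tau(j)}^c}$ has integral $S_J$ and is at most $F$. By Jensen's inequality,

$$\int f\ln(G/F)\le\int f\ln(G/f)\le S_J\ln(K/S_J)\le\sqrt{KS_J}.$$

Finally, $\ln(1+t)\le\sqrt t$ gives $0\le f_j\ln(F/f_j)\le\sum_{i\ne j}\sqrt{f_if_j}$. The integrals of these bounds sum to at most $\Omega$. □

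**Proposition 2.** *Fix $\delta\in(0,1)$. For all large $\rho$ there is a mixture of imbalance $\rho$ with*

$$\mathrm{EMCR}_{KM}\ge c(\delta)>0,\qquad\mathrm{EMCR}_B\le\exp\{-(1-\delta)\kappa\rho+O(\ln\rho)\}$$

*in each of the following cases:* (a) *$\kappa=1/(4\pi)$, $K=2$ and any $m$;* (b) *$\kappa=1/(2\pi)$, any $K\ge3$ and any $m$;* (c) *$\kappa=1/\pi$ and suitable $K,m$.*

**Proof.** Each cluster will be *light* $(w_j=1)$ or *heavy* $(w_j=\rho)$. Put $\Lambda=(1-\delta)\rho/\pi$. We construct a mixture with $\Omega=O(\rho Ke^{-(1-\delta)\kappa\rho})$, together with $K$ trial centers for which $\Psi\ge\beta\rho K$, where $\beta=\delta/(5\pi)$.

This is enough. The Bayes bound follows from (2.1). The optimal centers also have $\Psi\ge\beta\rho K$. Applying Lemma 2 separately to the light and heavy clusters gives, for every $\tau$,

$$\beta\rho K\le2K+\Omega+\rho\left(2\sqrt{KS_{\rm heavy}}+\Omega\right).$$

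Thus $S_{\rm heavy}\ge\beta^2K/5$ for large $\rho$, and $\mathrm{EMCR}_{KM}\ge\beta^2/5$.

In every case, each heavy cluster receives two trial centers at distance $\sqrt{2/\pi}$ on opposite sides of its mean. It then contributes at least $\rho/\pi$ to $\Psi$.

(a) Put a light mean at distance $\sqrt{2\Lambda}$ from a heavy one, on the line through the two centers. It contributes at least $-\Lambda$, and $\Omega=2e^{-\Lambda/4}$.

(b) Take $\lfloor K/3\rfloor$ heavy clusters and the same number of light pairs, the means in a pair being $2\sqrt\Lambda$ apart. Each pair receives one center at its midpoint and contributes at least $-\Lambda$. Any remaining cluster is light and receives its own mean. Placing these groups far apart on a line gives $\Omega\le Ke^{-\Lambda/2}$.

(c) Put $M=\lceil\rho\rceil$, $h=\lceil e^{\rho^2}\rceil$, $t=\sqrt{2\ln h}$ and $D=2t+\Lambda/t$. The light means are the $n=(Mh)^h$ vectors

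$$D(\mathbf e_{x_1},\dots,\mathbf e_{x_h}),\qquad1\le x_1,\dots,x_h\le Mh,$$

where the $\mathbf e_x$ are the standard basis of $\mathbb R^{Mh}$. Two means differing in $i$ positions have squared distance $2iD^2$. Since $h^2=e^{t^2}$ and $D^2/4\ge t^2+\Lambda$, their contribution to $\Omega$ is

$$n\left\{\left(1+(Mh-1)e^{-D^2/4}\right)^h-1\right\}\le2nMe^{-\Lambda}.$$

Use as centers all vectors obtained from a light mean by replacing one of its $h$ positions by zero. There are only $h(Mh)^{h-1}=n/M$ of them. Each light mean has $h$ of these centers at distance $D$ in orthogonal directions. The expected maximum of $h$ independent standard normal variables is $t-O(t^{-1}\ln t)$ (Cramér, 1946, Section 28.6). Therefore

$$E_jH\ge Dt-D^2/2-O(\ln t)=-\Lambda-O(\ln\rho).$$

Add $n-n/M$ heavy clusters far from the light ones and from each other. The numbers of clusters and of trial centers are both $K=2n-n/M$, and $\Psi\ge n\{\delta\rho/\pi-O(\ln\rho)\}\ge\beta\rho K$. □

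## 4. Bounds that do not depend on $K$ or $m$

### 4.1. The cost of deleting centers

For a set $\Gamma$ of centers, let $H_{-\Gamma}=\max_{k\notin\Gamma}L_k$. Deleting $\Gamma$ lowers $E_jH$ by $\ell_j(\Gamma)=E_j(H-H_{-\Gamma})$.

**Lemma 3.** *For $q\ge1$ and $\theta\in(0,1)$ there is a constant $C(q,\theta)$ with the following property. Take any family of disjoint sets $\Gamma$, each of at most $q$ centers and none containing $k(j)$. If $U$ is the union of their cells, then*

$$\sum_\Gamma\ell_j(\Gamma)\le C(q,\theta)P_j(U)+\theta(b_j+s_j).$$

**Proof.** Drop $j$ from $P_j$ and $E_j$, call the left side $\ell$, and put $\theta'=\theta/(2q)$. For $k\in\Gamma$ define

$$G_k=L_k-H_{-\Gamma},\quad A_k=\{G_k>0\},\quad p_k=P(A_k)=e^{-\lambda_k},\quad h_k=E[(-L_k)_+\mid A_k].$$

The set $A_k$ lies in the cells of $\Gamma$, and on it $-L_k\le-H+(H-H_{-\Gamma})$. Hence

$$\ell\le\sum_kE(G_k)_+,\qquad\sum_kp_k\le qP(U),\qquad\sum_kp_kh_k\le q(b_j+\ell).\tag{4.1}$$

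Lemma 1 gives $-h_k\le\|v_k\|\sqrt{2\lambda_k}-\|v_k\|^2/2$, so $\|v_k\|^2\le8\lambda_k+4h_k$. Since $G_k\le L_k-L_{k(j)}$ and $d_j\le\|v_k\|$, the same lemma gives

$$E(G_k)_+\le2p_k\|v_k\|\sqrt{2\lambda_k}\le p_k(\theta'h_k+10\lambda_k/\theta').\tag{4.2}$$

Call $k$ *regular* if $P(H\le2\lambda_k)\ge2\sqrt{p_k}$. The event $\langle v_k,Z\rangle<-\|v_k\|\sqrt{\lambda_k}$ has probability at most $\sqrt{p_k}$. So for regular $k$ we have $P(G_k\ge-B_k)\ge\sqrt{p_k}$, where

$$B_k=2\lambda_k+\|v_k\|\sqrt{\lambda_k}+\|v_k\|^2/2\le11\lambda_k+4h_k.$$

The function $G_k$ is concave, so $P(G_k\ge t)$ is log-concave in $t$ (Prékopa, 1973). Its value at 0 is $p_k$, and it is therefore at most $p_k\exp\{-t\lambda_k/(2B_k)\}$ for $t>0$. Integration gives

$$E(G_k)_+\le p_k(22+8h_k/\lambda_k).\tag{4.3}$$

Fix a sufficiently large integer $\lambda_0\ge8/\theta'$, depending only on $q$ and $\theta$. Consider the irregular indices with $\lambda_k\ge\lambda_0$. If $s_j<\frac12$ there are none, because then $P(H\le2\lambda_k)\ge\frac12-e^{-2\lambda_k}$.

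Suppose $s_j\ge\frac12$, and let $[i,i+1)$ contain $\lambda_k$ for such an index. Every $l$ with $\lambda_l\in[i,i+1)$ satisfies

$$P(A_l\cap\{H>2i\})\le qe^{-2i}\le p_l/2,$$

because on $A_l$ the maximum $H$ is attained in the set containing $l$. No point lies in more than $q$ of the $A_l$. These $p_l$ therefore sum to at most $2qP(H\le2i)\le4qe^{-i/2}$. Over all the irregular indices under consideration,

$$\sum_k\frac{10p_k\lambda_k}{\theta'}\le\frac{40q}{\theta'}\sum_{i\ge\lambda_0}(i+1)e^{-i/2}\le\frac\theta4\le\frac{\theta s_j}2.$$

Use (4.3) for regular indices with $\lambda_k\ge\lambda_0$ and (4.2) for all others. By (4.1),

$$\ell\le q(22+10\lambda_0/\theta')P(U)+\tfrac12\theta(b_j+\ell+s_j).$$

Rearranging proves the lemma. □

The next proof uses the pairing of centers from the local search analysis of Arya et al. (2004).

**Lemma 4.** *The optimal centers satisfy $\sum_jw_jb_j\le C\rho S$ for an absolute constant $C$.*

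**Proof.** If no other cluster $i$ has $k(i)=k(j)$, assign the center $k(j)$ to $j$. If $n$ clusters remain, then at least $n/2$ centers are not of the form $k(i)$. Assign these to the remaining clusters, using each at most twice.

Move the center $k$ assigned to $j$ to $\mu_j$. For $i\ne j$ we have $k\ne k(i)$, and $E_iH$ falls by at most $\ell_i(\{k\})$. Under $P_j$, the variable $H$ rises by at least $-L_{k(j)}$ on $W_{k(j)}$, and by at least $(-H)_+-(H-H_{-\{k\}})$ elsewhere. Lemma 1 gives

$$E_j[-L_{k(j)};W_{k(j)}]\ge(1-s_j)d_j^2/2-d_j\sqrt{s_j(1-s_j)}\ge(1-s_j)d_j^2/4-s_j.$$

Thus $E_jH$ rises by at least $b_j/4-s_j-\ell_j(\{k\})1_{\{k\ne k(j)\}}$.

None of these $K$ separate moves increases $\Psi$. Adding the resulting inequalities yields

$$\sum_jw_j(b_j/4-s_j)\le2\sum_iw_i\sum_{k\ne k(i)}\ell_i(\{k\}).$$

Apply Lemma 3 with $q=1$ and $\theta=1/16$, and then (2.3). □

Since $d_j^2\le b_j+s_jd_j^2$, Lemma 4 and (2.3) imply

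$$\sum_{j:\ d_j^2\le\rho}d_j^2=O(\rho S).\tag{4.4}$$

### 4.2. The mass that one center can serve

The two lemmas here bound the mass on which a center fits within a factor $e^\Lambda$ of the true density. The first concerns a center close to a mean.

**Lemma 5.** *Let $\delta\in(0,1)$, $r=\delta\sqrt\rho/6\ge1$ and $\Lambda\le\rho$. If $d=\|c_k-\mu_j\|\le r$, then*

$$\sum_{i\ne j}P_i(V_i\cap\{f_i\le e^\Lambda g_k\})\le e^{\Lambda+\delta\rho}\varepsilon_j+e^{-\rho}d^2.$$

**Proof.** The left side is at most $e^\Lambda\int_{V_j^c}g_k$. The region where $g_k\le e^{\delta\rho}f_j$ gives the first term. Its complement is empty if $d=0$. Otherwise it has $g_k$-probability

$$\Phi(d/2-\delta\rho/d)\le\exp(-4\rho r^2/d^2)\le e^{-2\rho}d^2.\qquad\square$$

The second lemma is the source of the exponent $1/\pi$. For a set $I$ of clusters, define their *overlap* in a region $W$ by

$$\nu_I(W)=\int_W\Big(\sum_{j\in I}f_j-\max_{j\in I}f_j\Big).$$

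Write $\nu$ when $I$ contains all clusters. Then $\nu(\mathbb R^m)=\varepsilon$, and $\sum_I\nu_I\le\nu$ for disjoint sets $I$.

**Lemma 6.** *Let $\alpha,\delta\in(0,1)$ and $\Lambda\ge\Lambda_0(\alpha,\delta)$. Let $W$ be convex, let $g$ be the density of $\mathrm N(c,I)$, and suppose $\|\mu_j-c\|^2\ge2(1+\delta)\Lambda$ for all $j\in J$. Then*

$$\sum_{j\in J}P_j(W\cap V_j\cap\{f_j\le e^\Lambda g\})\le\alpha+e^{(1+3\delta)\Lambda}\nu(W).$$

**Proof.** We use two facts about a law $Q$ obtained by conditioning $\mathrm N(c,I)$ on a convex set. First, $\mathrm{Var}_Q\langle v,X\rangle\le\|v\|^2$ (Brascamp and Lieb, 1976). Exponential tilts of $Q$ have the same form, so

$$E_Q\exp\langle v,X-E_QX\rangle\le e^{\|v\|^2/2}.\tag{4.5}$$

Second, the density of a one-dimensional orthogonal projection of $Q$ is $\phi$ times a log-concave function (Prékopa, 1973).

Denote the disjoint sets in the statement by $A_j$, and call $P_j(A_j)$ the *mass* of $j$. Each mass is at most $\Phi(-\delta\sqrt\Lambda/2)=o(1)$ as $\Lambda\to\infty$. We can thus divide $J$ into groups of total mass between $\alpha/2$ and $\alpha$, leaving a remainder of mass below $\alpha/2$. It suffices to show that each group $I$ has $\nu_I(W)\ge e^{-(1+3\delta)\Lambda}$. Suppose one does not, and put

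$$T=(1+\delta)\Lambda,\qquad y=\delta^2\sqrt\Lambda/100.$$

*Step 1 (Centering).* We shrink $W$ and the $A_j$ and move $c$, maintaining $f_j\le Bg$ on $A_j$ for some $B\le e^\Lambda$. Initially $B=e^\Lambda$. The total mass of $I$ is always at most $B\int_Wg$.

Let $Q$ be $\mathrm N(c,I)$ conditioned on $W$, and let $c+z$ be its mean. If $\|z\|>2y$, put $\hat z=z/\|z\|$ and $\Pi=\{x:\langle\hat z,x-c\rangle\le y\}$. Make one of two moves.

- If $\Pi$ carries at least half the mass, intersect $W$ and the $A_j$ with $\Pi$. By (4.5), this multiplies $\int_Wg$ by at most $e^{-y^2/2}$.
- Otherwise intersect them with $\Pi^c$, replace $c$ by $c+y\hat z$, and multiply $B$ by $e^{-y^2/2}$. This does not decrease $Bg$ on $\Pi^c$.

The number $N=\lceil4\Lambda/y^2\rceil$ depends only on $\delta$. Any $N^2$ moves include either $N$ of the second kind or $N$ consecutive moves of the first kind. Either would force the mass to be at most $e^{-\Lambda}$. But the mass remains at least $\alpha_1=2^{-N^2-1}\alpha$. So for large $\Lambda$ the process stops, with $\|z\|\le2y$ and total mass at least $\alpha_1$. Neither $\nu_I(W)$ nor any individual mass has increased.

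Take the final $c$ as origin and put $D_j=\|\mu_j\|$. On $W$, the logarithm of the ratio of $f_j$ to the density of $Q$ is

$$Y_j=\langle\mu_j,x\rangle-D_j^2/2-\omega,\qquad\omega=-\ln\int_Wg\ge0.$$

We have $Y_j\le\Lambda$ on $A_j$, and $P_j(A_j)=E_Q[e^{Y_j};A_j]$.

Split $I$ into two parts, each of mass at least $\alpha_1/3$. We claim that each part $I'$ satisfies

$$Q\Big(\sum_{j\in I'}e^{Y_j}\ge e^{-(1+2\delta)\Lambda}\Big)\ge\frac23.\tag{4.6}$$

The two events then occur together with probability at least $\frac13$. This gives $\nu_I(W)\ge e^{-(1+2\delta)\Lambda}/3$, the required contradiction. To prove (4.6), discard at most half the mass of $I'$ so that either all $D_j^2<2T$ or all $D_j^2\ge2T$.

*Step 2 (All $D_j^2<2T$).* By (4.5), $P_j(A_j)\le\exp(E_QY_j+T)$. By Chebyshev's inequality, each $j$ satisfies

$$e^{Y_j}\ge P_j(A_j)e^{-T-\sqrt{12T}}$$

with probability at least $\frac56$. By Markov's inequality, with probability at least $\frac23$ the indices satisfying this carry at least half the mass. The sum in (4.6) is then at least $(\alpha_1/12)e^{-T-\sqrt{12T}}$, which suffices.

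*Step 3 (All $D_j^2\ge2T$).* Here we move one face of a polyhedron at a time, in the spirit of Nazarov (2003). Suppose (4.6) fails. For $t\ge-T$, the convex set

$$F_j(t)=\{Y_i\le t\text{ for all }i\in I'\setminus\{j\}\}$$

then has $Q$-probability above $\frac13$. Conditionally on it, $\xi=\langle\mu_j,X\rangle/D_j$ has mean at most $2y+\sqrt3$.

Let $p$ be the conditional density of $\xi$ and $x_0$ its mode. The ratio $p(x)/\phi(x-x_0)$ is log-concave and maximal at $x_0$, so it decreases away from $x_0$. This gives $E|\xi-x_0|\le1$ under $p$, and hence $x_0\le3y$. It also gives, for $h>0$,

$$\int_{x+h}^\infty p\le e^{-h(x-3y)}\int_x^\infty p,$$

the case $x<3y$ being trivial.

Apply this with $h=1/D_j$ and $x=D_j/2+(t+\omega)/D_j$. Define

$$u_j(t)=e^tQ\big(F_j(t)\cap\{Y_j>t\}\big),\qquad n_j(t)=e^tQ\big((F_j(t+1)\setminus F_j(t))\cap\{Y_j>t+1\}\big).$$

We obtain

$$u_j(t+1)\le\exp\Big(\frac12-\frac t{D_j^2}+\frac{3y}{D_j}\Big)u_j(t)+e\,n_j(t).\tag{4.7}$$

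For fixed $t$, the events defining the $u_j(t)$ are disjoint, so $\sum_ju_j(-T)\le e^{-T}$. The events defining the $n_j(t)$ are also disjoint, and on each of them two of the $Y_i$ exceed $t$. Hence $\sum_jn_j(t)\le\nu_I(W)\le e^{-T}$.

Let $t$ run through the points $-T,-T+1,\dots$ below $\Lambda$. The exponents in (4.7) are nonnegative, and their sum is at most

$$\frac{T+\Lambda}2+\frac{T^2-\Lambda^2}{4T}+3y\sqrt{2T}+O(1)=T-\frac{(T-\Lambda)^2}{4T}+3y\sqrt{2T}+O(1)\le T-\frac{\delta^2\Lambda}{16}.$$

Iterating (4.7) and summing over $j$ gives $\sum_ju_j(t)=O(\Lambda e^{-\delta^2\Lambda/16})$ at each of these points.

We now bound the mass of $I'$. Points of the $A_j$ with $Y_j\le-T$ contribute at most $e^{-T}$ in all. Points with $t<Y_j\le t+1$ that lie in $F_j(t)$ contribute at most $e\,u_j(t)$. At any other point two of the $Y_i$ exceed $Y_j-1$, so those points contribute at most $e\,\nu_I(W)$ in all. The total is $o(1)$, whereas the mass is at least $\alpha_1/6$. This proves (4.6). □

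## 5. Few clusters or low dimension

**Proposition 3.** *If $\min(m,\ln K)=o(\rho)$, then $\ln R(\rho;K,m)\le\{\gamma/(8\pi)+o(1)\}\rho$, where $\gamma=2$ for $K=2$ and $\gamma=4$ for $K\ge3$.*

**Proof.** Fix $\delta\in(0,0.1)$; constants may depend on it. Put

$$r=\delta\sqrt\rho/6,\qquad\Delta=r+\sqrt{\frac{\gamma\rho}{\pi(1-2\delta)}}.$$

Call a cluster *crowded* if another mean lies within $\Delta$ of its mean. For uncrowded $j$, let $\Gamma_j$ be the set of centers within $r$ of $\mu_j$. These sets are disjoint. Call an uncrowded $j$ *missing* if $\Gamma_j$ is empty. Call it *matched* if $|\Gamma_j|=1$ and no other center lies within $\Delta/2$ of $\mu_j$; its center is then also called matched.

Let $n_c$ and $n_0$ count the crowded and missing clusters. Let $n_+=\sum_j(|\Gamma_j|-1)_+$, and let $n_s$ count the centers in no $\Gamma_j$. Counting centers gives $n_++n_s=n_0+n_c$. The number $n$ of unmatched clusters, which is also the number of unmatched centers, satisfies

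$$n\le n_c+n_0+n_++n_s=2(n_0+n_c).$$

We first show that $n=O(\rho n_c)$. Replace all unmatched centers by the unmatched means. For matched $j$, deleting center $k$ lowers $E_jH$ by at most

$$E_j(L_k-L_{k(j)})_+\le2\|v_k\|e^{-\|v_k\|^2/32},$$

because $\|v_k\|>\Delta/2\ge2d_j$. A ball of radius $t\ge\Delta/2$ contains at most $\min\{K,(1+2t/\Delta)^m\}=e^{o(t^2)}$ uncrowded means. So the total weighted loss of the matched clusters is $o(1)$ per deleted center. The unmatched clusters have $H\ge0$ after the replacement. By optimality, the original centers satisfy

$$\sum_{j\text{ unmatched}}w_jE_jH\ge-o(1)\,n.\tag{5.1}$$

To bound the left side from above, let $Y=\max_k\langle v_k,Z\rangle_+/\|v_k\|$, omitting any $v_k=0$. Then $E_jY\le\min\{\sqrt m,\sqrt{2\ln(K+1)}\}=o(\sqrt\rho)$, and $P_j(Y>E_jY+t)\le e^{-t^2/2}$ by Gaussian concentration (Boucheron et al., 2013). For crowded clusters we use $E_jH\le E_jY^2/2\le\rho$.

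Every center with $\|v_k\|>r$ satisfies

$$L_k\le-(1-\delta)\|v_k\|^2/2+(Y^2/2\delta)1_{\{Y>\delta r/2\}},$$

and the last term has expectation $o(1/\rho)$. A missing cluster therefore has $E_jH\le-(1-\delta)d_j^2/2+o(1/\rho)$. If $\Gamma_j$ is nonempty, use Lemma 1 on its cells and the last display elsewhere, noting that $(1-\delta)r^2/2\ge1/\pi$. This gives $E_jH\le(|\Gamma_j|-1)/\pi+o(1/\rho)$. With $A=\sum_{j\text{ missing}}d_j^2/2$, inequality (5.1) yields

$$(1-\delta)A\le\rho n_+/\pi+\rho^2n_c+o(1)\,n.\tag{5.2}$$

We also have

$$A\ge(n_+-n_c)(\Delta-r)^2/\gamma.\tag{5.3}$$

To see this, group the missing clusters by their nearest center. If that center is in some $\Gamma_i$, each of them has $d_j\ge\Delta-r$. If it is one of the other $n_s$ centers and is nearest to $h$ missing means, then

$$\sum_jd_j^2\ge h^{-1}\sum_{i<j}\|\mu_i-\mu_j\|^2\ge(h-1)\Delta^2/2,$$

the sums being over those means. Hence $A\ge(n_0-n_s)(\Delta-r)^2/4$, which is (5.3) with $\gamma=4$. If $K=2$ and $n_+>n_c$, both centers lie within $r$ of one mean, which gives (5.3) with $\gamma=2$.

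By (5.3), $(1-2\delta)A\ge\rho(n_+-n_c)/\pi$. Subtracting this from (5.2) and using $A\ge n_0r^2/2$ gives $\delta n_0r^2/2\le2\rho^2n_c+o(1)\,n$. Thus $n=O(\rho n_c)$.

Finally, $S\le n+\sum_{j\text{ matched}}s_j$. A point of a matched cluster $j$ that falls outside $W_{k(j)}$ is of at least one of three types.

1. It lies outside $V_j$. These points have total mass at most $\varepsilon$.
2. It has $L_{k(j)}<-\delta\rho$. By Chebyshev's inequality and (4.4), the total mass is at most $\sum4d_j^2/(\delta\rho)^2=o(S)$.
3. It lies in $V_j$ and has $L_k\ge-\delta\rho$ for some $k\ne k(j)$. Each unmatched center accounts for mass at most $e^{\delta\rho}$. By Lemma 5 and (4.4), the matched centers account for at most $e^{2\delta\rho}\varepsilon+o(S)$.

Since $n_c\le\varepsilon/\Phi(-\Delta/2)$, we obtain $\ln(S/\varepsilon)\le\Delta^2/8+2\delta\rho+o(\rho)$. Use (2.1) and let $\delta\to0$. □

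## 6. Arbitrary number of clusters and arbitrary dimension

The preceding proof charges a missing cluster about $d_j^2/2$. In the third construction of Section 3, $d_j^2$ is of order $\rho^2$ while the loss is of order $\rho$. We therefore use Lemma 6 in place of distances, and we replace only a few centers at a time.

**Proposition 4.** $\ln\sup_{K,m}R(\rho;K,m)\le\{1/\pi+o(1)\}\rho$.

**Proof.** Fix $\delta\in(0,0.1)$. Put $r=\delta\sqrt\rho/6$ and $\Lambda_i=(1+\delta)^i\rho/\pi$ for $1\le i\le4$, so that $\Lambda_i\le\rho/2$. By (2.1), it suffices to rule out a sequence of mixtures and optimal centers with $\rho\to\infty$ and

$$S\ge\varepsilon\exp(\Lambda_4+2\delta\rho).\tag{6.1}$$

Limits are taken along such a sequence. Constants in $O(\cdot)$ depend only on $\delta$.

*Step 1 (Remote centers serve little mass).* Let $\tau$ attain $S$. Call cluster $j$ and center $\tau(j)$ *tight* if $P_j(W_{\tau(j)})>\frac12$ and $d_j\le r$. The first condition implies $\tau(j)=k(j)$ and $b_j\ge d_j^2/2$. By Lemma 4, at most $2S+2\sum_jb_j/r^2=O(S)$ clusters are not tight, and the same holds for centers.

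Call center $k$ *remote* from $j$ if $\|c_k-\mu_j\|^2>2\Lambda_4$. We claim that

$$\sum_j\ \sum_{k\text{ remote from }j}P_j(W_k\cap\{H\ge-\Lambda_3\})=o(S).\tag{6.2}$$

The parts outside the $V_j$ contribute at most $\varepsilon$. For the parts inside, the tight centers contribute at most $e^{\Lambda_3+\delta\rho}\varepsilon+O(\rho e^{-\rho}S)$, by Lemma 5 and (4.4). Apply Lemma 6 to each other center and its cell. Since $\sum_k\nu(W_k)=\varepsilon$, these contribute at most $\alpha\,O(S)+e^{(1+3\delta)\Lambda_3}\varepsilon$, for any fixed $\alpha$. Now (6.1) gives (6.2).

*Step 2 (Served and unserved clusters).* Call a cluster *crowded* if another mean lies within $2\sqrt{2\Lambda_4}$ of its mean. By (2.2) and (6.1), there are $o(S)$ of these. For uncrowded $j$, let $\Gamma_j$ be the set of centers not remote from $j$. These sets are disjoint.

Call $j$ *served* if it is uncrowded and $d_j^2\le2\Lambda_2$. Tight uncrowded clusters are served, so the number $n$ of unserved clusters is $O(S)$.

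For served $j$, let $t_j$ be its probability of falling outside the cells of $\Gamma_j$. Chebyshev's inequality gives $P_j(H<-\Lambda_3)\le d_j^2/(\Lambda_3-\Lambda_2)^2$. By (4.4) and (6.2),

$$\sum_{j\text{ served}}t_j=o(S).\tag{6.3}$$

If $j$ is uncrowded and unserved, each $k\in\Gamma_j$ has

$$P_j(L_k\ge-\Lambda_1)\le2\Lambda_4/(\Lambda_2-\Lambda_1)^2=o(1).$$

Such a center is not tight, for otherwise $j$ would be crowded or served. So there are $O(S)$ such pairs $(j,k)$, and (6.2) gives

$$\sum_{j\text{ unserved}}P_j(H\ge-\Lambda_1)=o(S).\tag{6.4}$$

Put $a_j=E_j(-H)_+$. The cell $W_{k(j)}$ contributes at most $(1-s_j)d_j^2/2+d_j\sqrt{1-s_j}$ to $a_j$, so $a_j\le b_j+1$. Also $1\le a_j/\Lambda_1+P_j(H\ge-\Lambda_1)$. Multiply the latter by $w_j$ and use Lemma 4 and (6.4) to get

$$\sum_{j\text{ unserved}}w_j=o(\rho S).\tag{6.5}$$

*Step 3 (Surplus centers).* For an integer $q\ge2$, form the following disjoint *blocks* of centers.

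- If $j$ is served and $2\le|\Gamma_j|\le q$, then $\Gamma_j$ is a block with *owner* $j$ and *capacity* $|\Gamma_j|-1$.
- If $j$ is served and $|\Gamma_j|>q$, then each center of $\Gamma_j$ other than $k(j)$ is a block of capacity 1.
- Each center that lies in no $\Gamma_j$ with $j$ served is a block of capacity 1.

The singleton blocks have no owner. The capacities sum to $K$ minus the number of served clusters, that is, to $n$.

For $i\ge2$, let $x_i\le n$ count the served clusters with $|\Gamma_j|=i$. Pass to a subsequence along which $n/S$ and every $x_i/S$ converge. All but at most $2n$ clusters are served with $|\Gamma_j|=1$, so (6.3) gives $S\le2n+o(S)$. Hence $\lim n/S>0$.

There is a $\beta>0$, independent of $q$, such that for each $q$ the number of blocks is eventually at least $2\beta S$. Indeed, there are always at least $x_i$ blocks, which settles the case where some $\lim x_i/S$ is positive. If all these limits vanish, there are $n-o(S)$ singleton blocks.

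An unserved cluster $j$ *depends* on the block containing $k(j)$, if there is one. Call a block *usable* if its number of dependents does not exceed its capacity, and let $u$ be the total capacity of the usable blocks. Counting the dependents of the other blocks gives

$$n\ge(n-u)+\#\{\text{unusable blocks}\}.$$

So there are at most $2u$ blocks in all, and $u\ge\beta S$.

*Step 4 (An improving move).* To each usable block $\Gamma$ assign a set $J_\Gamma$ of unserved clusters that contains its dependents and whose size is its capacity. These sets can be chosen disjoint because $u\le n$. The *move* for $\Gamma$ deletes its centers and inserts the means of $J_\Gamma$, together with the mean of its owner if it has one. This preserves the number of centers. We add up the changes in $\Psi$ caused by these moves, each made separately from the optimal centers.

For $i\in J_\Gamma$, the new $H$ is at least $H_+-\sum_{k\in\Gamma}(L_k)_+$, so $E_iH$ rises by at least $a_i-q$. By (6.4), (6.5) and $w_i\ge1$, the total weighted gain is at least

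$$u\Lambda_1-o(\rho S).$$

An owner $j$ loses at most $H$ on the cells of $\Gamma_j$ and nothing elsewhere. By Lemma 1, $E_jH$ falls by at most

$$\sum_{k\in\Gamma_j}\{1-P_j(W_k)\}/\pi=(|\Gamma_j|-1+t_j)/\pi.$$

By (6.3), the total weighted loss of the owners is at most $u\rho/\pi+o(\rho S)$.

Any other cluster $i$ has $k(i)\notin\Gamma$ and loses at most $\ell_i(\Gamma)$. For each $i$, apply Lemma 3 once to the blocks with owners and once to the singletons, retaining only the moves in which $i$ is of this last type. For served $i$ we have $P_i(U)\le t_i$, except in the singleton application when $|\Gamma_i|>q$. There are at most $n/q$ such exceptions. For unserved $i$ we use $P_i(U)\le1$ and (6.5). By Lemma 4, (2.3) and (6.3), the total weighted loss is at most

$$O\big(\theta+C(1,\theta)/q\big)\rho S+o(\rho S)$$

for any fixed $\theta$ and $q$.

Since $\Lambda_1-\rho/\pi=\delta\rho/\pi$, the changes in $\Psi$ sum to at least

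$$\left\{\frac{\delta\beta}\pi-O\left(\theta+\frac{C(1,\theta)}q\right)-o(1)\right\}\rho S.$$

Choose $\theta$ small and then $q$ large. The sum is eventually positive, so one of the moves increases $\Psi$. This contradicts optimality. □

The results also locate the imbalance at which *K*-means breaks down.

**Corollary 1.** *Let $t=4\pi$ for the class of two-cluster mixtures, $t=2\pi$ for the class of all mixtures in a fixed dimension, and $t=\pi$ for the class of all mixtures of Section 2. Consider sequences in the class with $\mathrm{EMCR}_B\to0$ and imbalance at most $t'\ln(1/\mathrm{EMCR}_B)$. If $t'<t$, then $\mathrm{EMCR}_{KM}\to0$ along every such sequence. If $t'>t$, then $\mathrm{EMCR}_{KM}$ stays bounded away from zero along some such sequence.*

**Proof.** Apply Propositions 3 and 4 with $\rho=t'\ln(1/\mathrm{EMCR}_B)$. They give $\mathrm{EMCR}_{KM}\le\mathrm{EMCR}_B^{\,1-t'/t-o(1)}$. The second assertion follows from Proposition 2 with $\delta$ small. □

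## 7. Discussion and conclusions

For normal clusters with a common spherical covariance matrix, the worst-case disadvantage of optimal *K*-means grows exponentially with the imbalance. The two-cluster problem studied by Qiu and Tamhane (2007) has the smallest of the three exponents. A third cluster doubles it, and further clusters leave it unchanged in any fixed dimension. It doubles once more when the dimension and the number of clusters are unrestricted.

The statements concern the population optimum. They do not cover finite samples, local optima of the iteration or unequal covariance matrices, and the proofs give no useful numerical bound for moderate $\rho$. The third construction uses a very large dimension and very many clusters. It remains to determine how the exponent passes from $1/(2\pi)$ to $1/\pi$ as $\min(m,\ln K)$ reaches and exceeds the order of $\rho$.
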